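# DENIED BY A COIN FLIP: EQUALIZED ODDS AND PLACEBO FEATURES IN ADDITIVE LENDING MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Additive scores trained with an equalized-odds penalty have been proposed as a way to reduce lending disparities while explaining every denial exactly. We ask whether such a score can be improved by a *placebo*, a feature independent of the outcome, the protected attribute and all other features. It can, although neither additivity nor the penalty alone allows this. At every fixed interaction order, there are populations where the best placebo-free model is almost uninformative, while one univariate placebo term gives almost perfect prediction and zero penalty. We identify a statistic of the fitted model that excludes this behavior whenever it is at most one, and prove that the threshold is sharp.

## 1 INTRODUCTION

A lender that denies credit must tell the applicant why. Additive models suit this task because their scores are sums of feature contributions, and the largest contributions can be reported as reasons. The Fairness-aware Additive Network (FAN) of Anonymous (2026) combines this architecture with cross-entropy loss and a smooth equalized-odds (EO) penalty. Its explanations describe the fitted rule exactly. Whether the features they name have anything to do with the applicant is a separate matter, which depends on what the objective rewards.

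Suppose that each application carries a random serial number. Can the optimal model, given unlimited data, deny an applicant because of that number?

Two applications of Jensen's inequality suggest that it cannot. Without the penalty, averaging the *score* over the serial number lowers the loss and preserves additivity. Without additivity, averaging the *predicted probability* lowers the loss and preserves the EO gaps. However, the first average changes the gaps and the second leaves the additive class. Neither argument applies when both requirements are imposed.

We obtain three main results. First, a placebo can be worth the entire entropy of the outcome. With two genuine features, it can lower the optimal objective from nearly $\log 2$ to nearly zero. No larger improvement is possible.

Second, interactions do not remove the effect. The same separation occurs when all interactions up to any fixed order are available and the placebo enters only as a main effect. In these populations, every reasonably good model has serial numbers at which it denies almost everyone.

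Third, we locate the onset of this behavior. Define the *fairness pressure* as the slope of the penalty divided by the mass of the smaller group-outcome cell involved. A stationary fit with pressure at most one cannot be improved by a placebo. No larger constant gives this guarantee, for any interaction order or any positive penalty weight.

## 2 RELATED WORK

Randomization is a standard tool for making *hard decisions* fair. Hardt et al. (2016) use randomized group-specific thresholds, and Agarwal et al. (2018) and Cotter et al. (2019a) use mixtures of whole models. Agarwal & Deshpande (2022) separate randomized from deterministic fair classifiers, Balcan et al. (2019) obtain an unbounded ratio under envy-freeness, and Cotter et al. (2019b) simulate randomness by hashing features. Our placebo-free competitor already outputs probabilities, so it is a randomized classifier in the sense of Agarwal & Deshpande. We show that further noise can have maximal value even though the loss is strictly convex and the noise only moves a common intercept. Pleiss et al. (2017) do randomize a probability score, but for a designated group and in order to retain calibration.

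On the optimization side, Bendekgey & Sudderth (2021) study degeneracies of fairness surrogates, and Khalili et al. (2023) reduce equalized-loss training to convex programs. The closest precedent for our positive result is Taskesen et al. (2020). They prove convexity when the weight on a *log-probability* gap is at most the smaller cell mass, and introduce that gap because the probability gap is nonconvex. We apply their idea of absorbing the penalty into the loss to the probability gap itself, using the inequality $|\sigma''|\le\sigma'$ familiar from Bach (2010). That step is short. The main work is to show that placebos help at the global optimum immediately beyond the threshold.

Finally, Anderson & Visweswaran (2025) document changes in feature rankings after fairness interventions, and Stoppiglia et al. (2003) use random probe features as a benchmark for irrelevance. In our setting, a probe can be indispensable at the population optimum.

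## 3 ADDITIVE MODELING WITH A PLACEBO

### 3.1 ARCHITECTURE

A population is a law of $(X,A,Y)$. The features $X$ lie in a finite set $\mathcal X\subset\mathbb R^N$, the protected attribute is $A\in\{0,1\}$, and $Y=1$ denotes denial. We assume that each cell mass $\pi_{ay}=\Pr(A=a,Y=y)$ is positive.

Let $V\subseteq\mathbb R^{\mathcal X}$ be a linear space of scores containing the constants. The main examples are the spaces $V_D$ of sums of functions of at most $D$ coordinates. Thus $V_1$ consists of main effects, and $V_2$ contains every FAN score.

The placebo $Z$ is uniform on $[0,1]$ and independent of $(X,A,Y)$. Giving it a shape function produces
$$V^+=\{u(x)+f(z):\ u\in V,\ f\text{ integrable},\ \mathbb Ef(Z)=0\}.$$
Centering $f$ loses nothing, since its mean can be moved into the intercept. A score $s$ predicts the denial probability $\sigma(s)=1/(1+e^{-s})$ and denies when $s\ge0$. It *uses the placebo* if it is not almost surely a function of $X$.

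### 3.2 FAIRNESS OBJECTIVE

With $\ell(m)=\log(1+e^{-m})$, the cross-entropy and the soft EO gaps are
$$L(s)=\mathbb E\,\ell\big((2Y-1)s\big),\qquad \Delta_y(s)=\mathbb E[\sigma(s)\mid A=1,Y=y]-\mathbb E[\sigma(s)\mid A=0,Y=y].$$
We study the population FAN objective without its auxiliary regularizers,
$$F(s)=L(s)+\lambda\big(\Delta_0(s)^2+\Delta_1(s)^2\big).\tag{1}$$
Write $F^0=\inf_VF$ and $F^+=\inf_{V^+}F$. The *value of the placebo* is $F^0-F^+$. It lies in $[0,\log2]$, because the zero score has objective $\log 2$.

The *fairness pressure* of a score is
$$\rho(s)=\max_{y}\frac{2\lambda|\Delta_y(s)|}{\kappa_y},\qquad \kappa_y=\min\{\pi_{0y},\pi_{1y}\}.\tag{2}$$

Sections 4–6 describe the results. Appendix A states them formally and proves them.

## 4 THE VALUE OF A PLACEBO

### 4.1 TWO FEATURES

For $0<\gamma\le1/10$, define a population $P_\gamma$ as follows, with all random choices independent.

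- $A$ and $Y$ are fair bits.
- A credit flag $X_1$ equals $2Y-1$, except that in group 1 its sign is reversed with probability $\gamma$.
- A tract $X_2$ equals $0$ in group 0 and is uniform on $\{-1,1\}$ in group 1.

For main-effects models, Proposition 1 gives
$$F^0\ge\log2-\frac1{4\lambda\gamma^2},\qquad F^+\le9\gamma\log\frac1\gamma.\tag{3}$$
Table 1 shows that each design requirement is cheap alone. Together they eliminate almost all predictive value, and the placebo restores most of it.

Table 1: Bounds on the optimal objective for $\gamma=10^{-3}$. Penalized rows use $\lambda=2.5\times10^7$.

| Score class | EO penalty | Objective |
|---|---|---|
| Constants | yes | $\log 2\approx0.693$ |
| Additive | no | $\le0.005$ |
| All functions of $X$ | yes | $\le0.063$ |
| Additive | yes | $\ge0.683$ |
| Additive with a placebo | yes | $\le0.063$ |

The obstruction is geometric. In each tract, an additive score assigns one probability to a clean flag and another to an adverse flag. When the flag raises the score, all these pairs lie on one increasing concave curve, the ROC curve of a logistic shift. Group 0 sits on the curve. Group 1 averages two tracts and has a noisier flag, so it sits strictly below. A random intercept makes the curve nonconcave, which lets the two groups meet.

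### 4.2 INTERACTIONS

A flag-by-tract interaction would repair this particular example. Proposition 2 shows that no fixed interaction order repairs all examples. For every $D\ge1$ and $V=V_D$,
$$\sup_{\text{populations},\ \lambda}\big(F^0-F^+\big)=\log2,$$
and binary features suffice.

The construction uses a profile whose score is determined by the scores of many other profiles. Modest accuracy on the others makes its denial probability exponentially small. The penalty requires that probability to stay above a small positive level. Without a placebo, the model must flatten its scores across the population. With one, it can meet the requirement by rare blanket denials.

## 5 INTERPRETABILITY RESULTS

### 5.1 ADVERSE-ACTION EXPLANATIONS

The upper bound in (3) comes from the score
$$s=\log(1/\gamma)\,\big(3x_1+2x_2+4\xi(z)\big),\tag{4}$$
where $\xi$ equals $1$ and $-1$ with probability $q\le5\gamma$ each, and is otherwise zero. An applicant in tract 0 with a clean flag and $\xi=1$ is denied. The placebo is the only positive contribution, so an accurate notice would name the serial number as the sole reason.

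In the populations of Proposition 2, such denials occur in every good model. Whenever $F(u+f)\le1/2$, there is a set of serial numbers of positive probability at which $f(z)>|u(X)|$ for nearly all applicants. All of them are denied, and the placebo outweighs the rest of their score.

### 5.2 IMPORTANCE AND SHAPE FUNCTIONS

A global importance ranking can miss the effect. In (4), the mean absolute contribution of the placebo is at most $40\gamma/3$ times that of the flag. Deleting irrelevant columns is not a safeguard either. The single continuous feature $X_1+Z$ determines both $X_1$ and $Z$, so its shape function can carry the same lottery.

Proposition 5 shows that an optimal placebo shape function takes only finitely many values, and that three always suffice. Whenever the placebo has positive value, every optimal model is therefore discontinuous in it, although the population does not vary with $Z$ at all. Anonymous (2026, Appendix J.2) finds that the penalty creates no jump at an artificial underwriting cutoff. Our result shows that the objective does not guarantee the absence of artificial jumps.

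## 6 ANALYSIS OF MODEL BEHAVIOR

**The threshold.** If a placebo-free fit is stationary and has $\rho\le1$, it remains the unique global optimum after a placebo is offered (Proposition 3). Conversely, for every $D\ge1$, $\lambda>0$ and $\rho_0>1$, there are populations where the placebo-free optimum has pressure arbitrarily close to $\rho_0$ and a fair coin improves it (Proposition 4). The threshold is a worst-case one. Pressure above one permits placebo use but does not imply it.

**A safe penalty.** For $\lambda>0$, replace $\lambda\Delta_y^2$ by the Huber-type function
$$h_y(\Delta_y)=\max_{|\nu|\le\kappa_y}\Big(\nu\Delta_y-\frac{\nu^2}{4\lambda}\Big).\tag{5}$$
This equals $\lambda\Delta_y^2$ while $2\lambda|\Delta_y|\le\kappa_y$ and grows linearly afterward. The resulting objective is convex and never benefits from a placebo. The cost is that increasing $\lambda$ need no longer drive the gaps to zero.

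**The reported mortgage fits.** Appendix G of Anonymous (2026) describes the implemented penalty as $\mathcal P_{\rm mean}=(\Delta_0^2+\Delta_1^2)/4$, which corresponds to $\lambda=\lambda_{\rm EO}/4$. The smallest training cell in its Table 8 has mass $\kappa_1=23291/350000$, so $\rho\le\lambda_{\rm EO}\sqrt{\mathcal P_{\rm mean}}/\kappa_1$. The reported penalties give bounds of $0.33$, $0.56$ and $0.72$ for $\lambda_{\rm EO}=1,2,3$, all on the safe side. Under the normalization in that paper's equation (2), the bounds are four times larger and inconclusive. These figures are only indicative, since an early-stopped, regularized network need not be stationary for (1).

**Scope.** The maximal separations use large $\lambda$, and this is necessary. Proposition 5 gives
$$F^0\le F^++\lambda\,(F^+/\pi_{\min})^2,\qquad\pi_{\min}=\min_{a,y}\pi_{ay}.\tag{6}$$
With fixed cell masses, a placebo value bounded away from zero thus forces $F^+=\Omega(\lambda^{-1/2})$. Taking $\gamma=5/\sqrt\lambda$ in (3) matches this rate up to a factor $\log\lambda$. Proposition 4 covers every $\lambda>0$, but its gains are small and its denials are rare. We make no claim about the behavior of a particular training algorithm.

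## 7 CONCLUSION

An additive model trained for soft equalized odds can have an exact explanation whose only stated reason is noise. This can happen at the population optimum, at any fixed interaction order, and the noise can be needed for nearly all of the model's predictive value. Fairness pressure gives a sharp condition under which it cannot happen. Since it is computed from the penalty weight, two gaps and four cell counts, it can be reported alongside accuracy and disparity.

## REFERENCES

A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

S. Agarwal and A. Deshpande. On the power of randomization in fair classification and representation. *FAccT*, 2022. arXiv:2406.03142.

J. W. Anderson and S. Visweswaran. The effect of enforcing fairness on reshaping explanations in machine learning models. arXiv:2512.02265, 2025.

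Anonymous. Fairness by design: Machine learning and interpretable mortgage lending. Submission to ICLR 2027, 2026.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

M.-F. Balcan, T. Dick, R. Noothigattu, and A. D. Procaccia. Envy-free classification. *NeurIPS*, 2019.

H. Bendekgey and E. B. Sudderth. Scalable and stable surrogates for flexible classifiers with fairness constraints. *NeurIPS*, 2021.

A. Cotter, H. Jiang, and K. Sridharan. Two-player games for efficient non-convex constrained optimization. *ALT*, 2019a.

A. Cotter, H. Narasimhan, and M. Gupta. On making stochastic classifiers deterministic. *NeurIPS*, 2019b.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

J.-B. Hiriart-Urruty and C. Lemaréchal. *Fundamentals of Convex Analysis*. Springer, 2001.

M. M. Khalili, X. Zhang, and M. Abroshan. Loss balancing for fair supervised learning. *ICML*, 2023.

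G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg, and K. Q. Weinberger. On fairness and calibration. *NeurIPS*, 2017.

H. Stoppiglia, G. Dreyfus, R. Dubois, and Y. Oussar. Ranking a random feature for variable and feature selection. *Journal of Machine Learning Research*, 3:1399–1414, 2003.

B. Taskesen, V. A. Nguyen, D. Kuhn, and J. Blanchet. A distributionally robust approach to fair classification. arXiv:2007.09530, 2020.

# APPENDIX

## A OMITTED PROOFS

We first state the five propositions and then prove them in order.

**Proposition 1.** *For $0<\gamma\le1/10$, $\lambda>0$, the population $P_\gamma$ and $V=V_1$, the bounds (3) hold. The upper bound is met by a score of the form (4) with $\Delta_0=\Delta_1=0$.*

**Proposition 2.** *For every $D\ge1$ and $\varepsilon>0$, there are a population with binary features and a number $\lambda_0$ such that the following hold for $V=V_D$ and all $\lambda\ge\lambda_0$.*

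*(a) $F^0\ge\log2-\varepsilon$.*

*(b) Some $s\in V^+$ has $L(s)\le\varepsilon$ and $\Delta_0(s)=\Delta_1(s)=0$.*

*(c) If $u+f\in V^+$ and $F(u+f)\le1/2$, then $\Pr\big(f(z)>|u(X)|\big)\ge1-\varepsilon$ for a set of $z$ of positive measure.*

**Proposition 3.** *Let $\overline V\supseteq V^+$ consist of the integrable scores with $s(\cdot,z)\in V$ for all $z$.*

*(a) If $\lambda=0$ or $V=\mathbb R^{\mathcal X}$, every $s\in\overline V$ that uses the placebo is strictly worse than some score in $V$.*

*(b) If $u^*$ is a stationary point of $F$ on $V$ and $\rho(u^*)\le1$, then $u^*$ is the almost surely unique minimizer of $F$ on $\overline V$.*

*(c) For $\lambda>0$, the objective $F^c=L+h_0(\Delta_0)+h_1(\Delta_1)$ is convex. If $s\in\overline V$ uses the placebo, then $F^c(\mathbb E_Zs)<F^c(s)$.*

**Proposition 4.** *Let $D\ge1$, $\lambda>0$, $\rho_0>1$ and $\varepsilon>0$. There is a population with binary features on which $F$ attains its minimum over $V=V_D$, every such minimizer has pressure within $\varepsilon$ of $\rho_0$, and $F^+<F^0$. A placebo term taking two equally likely values suffices for the improvement.*

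**Proposition 5.** *For every population and every $V$:*

*(a) The loss and gaps of any score in $V^+$ are reproduced by one whose placebo term takes at most three values.*

*(b) If $u+f$ minimizes $F$ on $V^+$, then $f(Z)$ has finite support. If also $F^+<F^0$, then $f$ has no continuous version.*

*(c) A minimizer on $V^+$ exists if $L$ has bounded sublevel sets on $V$, as it does for the populations of Propositions 1 and 4.*

*(d) Inequality (6) holds.*

Throughout, $p(x)=\mathbb E_Z\sigma(s(x,Z))$ and $m_-=\max\{-m,0\}$. The function $\ell$ is strictly convex and 1-Lipschitz, and
$$\max\{\log2-m/2,\ m_-,\ \sigma(-m)\}\le\ell(m)\le m_-+e^{-|m|},\qquad \ell(m)+m=\ell(-m).\tag{7}$$

### A.1 PROOF OF PROPOSITION 1

*Proof.* Put $p_j=p(-1,j)$ and $r_j=p(1,j)$. Let $\bar p$ and $\bar r$ be their averages over $j=\pm1$, and let $H=\bar r-\bar p$. For any score,
$$\Delta_0=\bar p-p_0+\gamma H,\qquad\Delta_1=\bar r-r_0-\gamma H.\tag{8}$$

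**Step 1: Without a placebo, separation creates a gap.** Let $u\in V_1$ and $\delta=\max_y|\Delta_y|$. We claim that $H\le\delta/\gamma$.

The difference $t=u(1,j)-u(-1,j)$ does not depend on $j$. If $t\le0$, then $H\le0$ and the claim holds. If $t>0$, then $r_j=g(p_j)$, where
$$g(v)=\frac{e^tv}{1+(e^t-1)v}$$
is increasing and concave on $[0,1]$. When $\bar p\ge p_0$, equation (8) gives $\Delta_0\ge\gamma H$. When $\bar p<p_0$, we have $\bar r\le g(\bar p)\le g(p_0)=r_0$, so $\Delta_1\le-\gamma H$. This proves the claim.

**Step 2: The lower bound.** Let $G=\mathbb E[\sigma(u)\mid Y=1]-\mathbb E[\sigma(u)\mid Y=0]$. By (8) and Step 1,
$$G=\tfrac12\big[(1-2\gamma)H+r_0-p_0\big]=(1-2\gamma)H+\tfrac12(\Delta_0-\Delta_1)\le\delta/\gamma.$$
The mean probability assigned to the correct label is $(1+G)/2$. Jensen's inequality gives $L\ge\log2-\log(1+G)\ge\log2-G$. Hence
$$F(u)\ge\log2-\delta/\gamma+\lambda\delta^2\ge\log2-\frac1{4\lambda\gamma^2}.$$

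**Step 3: A placebo closes both gaps.** Let $M=\log(1/\gamma)$ and take the score (4), with $0\le q\le5\gamma\le1/2$. By symmetry $r_j=1-p_{-j}$, so $\Delta_1=-\Delta_0$.

At $q=0$, convexity of $\sigma$ on the negative axis gives $\bar p\ge p_0$. Also $H>0$, so $\Delta_0>0$.

For any $q$, every score value is an odd multiple of $M$. Thus $\sigma(s)$ is within $\gamma$ of $\mathbf 1\{s>0\}$. At $x_1=-1$, the score is positive exactly when $\xi=1$ and $x_2\in\{0,1\}$. Therefore $p_0\ge q(1-\gamma)$ and $\bar p\le q/2+\gamma$, which gives
$$\Delta_0\le2\gamma-q(1/2-\gamma).$$
This is nonpositive at $q=5\gamma$. By continuity, both gaps vanish for some $q\in(0,5\gamma]$.

**Step 4: The upper bound.** Let $m=X_1s$. Its law in each group is the same whether or not the flag was reversed, and its mean is $3M$. The mean of $m_-$ is $qM$ in group 0 and $3qM/2$ in group 1. A reversed flag turns the margin into $-m$, whose negative part is $m+m_-$. By (7),
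$$L\le\gamma+\tfrac12\big(qM+\tfrac32qM+3\gamma M\big)\le\gamma+7.75\,\gamma M\le9\gamma M.\qquad\square$$

In Table 1, the unpenalized row uses $s=Mx_1$, whose loss is at most $\gamma+\gamma M/2$. The row for all functions of $X$ follows from Proposition 3(a).

### A.2 PROOF OF PROPOSITION 2

This proof and that of Proposition 4 use a set of profiles on which $V_D$ satisfies exactly one linear relation.

**Lemma 1.** *For $D\ge1$ and $K\ge3$, there are a set $\mathcal S\subset\{0,1\}^{2K+D-1}$ and a function $\zeta:\mathcal S\to\mathbb Z\setminus\{0\}$ such that*
$$V_D|_{\mathcal S}=\Big\{u:\sum_{x\in\mathcal S}\zeta(x)u(x)=0\Big\}.$$
*The function $\zeta$ takes the value $K-1$, and takes each of the values $1$ and $-1$ at least $K$ times.*

*Proof.* In $\{0,1\}^K\times\{0,1\}^K$, let $\mathcal S_1$ consist of the following $2K+2$ points, where $1\le i\le K$:
$$\zeta_1(\mathbf0,\mathbf0)=K-1,\quad\zeta_1(e_i,\mathbf0)=-1,\quad\zeta_1(\mathbf1,\mathbf1)=-(K-1),\quad\zeta_1(\mathbf1,\mathbf1-e_i)=1.$$
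For affine $g$, both $\sum_ig(e_i,\mathbf0)-(K-1)g(\mathbf0,\mathbf0)$ and $\sum_ig(\mathbf1,\mathbf1-e_i)-(K-1)g(\mathbf1,\mathbf1)$ equal $g(\mathbf1,\mathbf0)$. Hence $\zeta_1$ annihilates affine functions. The points affinely span $\mathbb R^{2K}$, so affine functions have codimension one in $\mathbb R^{\mathcal S_1}$. Since $\sum\zeta_1(x)x_1x_2=1$, adding the monomial $x_1x_2$ spans all functions on $\mathcal S_1$.

Set $\mathcal S=\mathcal S_1\times\{0,1\}^{D-1}$ and $\zeta(x,\omega)=\zeta_1(x)(-1)^{\sum_i\omega_i}$. On binary features, $V_D$ is spanned by the multilinear monomials of degree at most $D$. Such a monomial either omits some $\omega_i$ or has degree at most one in $x$. In both cases $\zeta$ annihilates it.

Conversely, functions on $\mathcal S$ are spanned by products of a monomial in $\omega$ with either an affine function of $x$ or $x_1x_2$. Only $x_1x_2\omega_1\cdots\omega_{D-1}$ has degree above $D$. The codimension is therefore one. $\square$

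On $\mathcal S$, define weights $w=|\zeta|$, labels $y(x)=\mathbf1\{\zeta(x)>0\}$ and margins $m=\operatorname{sign}(\zeta)\,u$. The relation becomes
$$\sum_{x\in\mathcal S}w(x)m(x)=0.\tag{9}$$

*Proof of Proposition 2.* Choose $x^\star\in\mathcal S$ with $\zeta(x^\star)=1$. Put $\mathcal B=\mathcal S\setminus\{x^\star\}$ and $Q=\sum_{\mathcal B}w$, and let $\mu=w/Q$ be the resulting law on $\mathcal B$. We take $K$, and hence $Q$, large. Since $\zeta$ annihilates constants, $\mu(y=1)=(Q-1)/(2Q)$. Let $\mu_+$ be $\mu$ conditioned on $y=1$. Relation (9) reads
$$u(x^\star)=-Q\bar m,\qquad\bar m=\mathbb E_\mu m.\tag{10}$$
Add one binary coordinate that vanishes on $\mathcal S$, and one profile $x^\dagger$ at which it equals one. The score of $x^\dagger$ is then unrestricted.

Put $\eta=1/Q$, $\gamma=1/Q^2$ and $\lambda_0=(32/(\eta\gamma))^2$. Draw a fair bit $A$, and then proceed as follows.

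- With probability $1-\eta$, draw $X\sim\mu$ and set $Y=y(X)$.
- Otherwise set $Y=0$. If $A=0$, let $X=x^\star$. If $A=1$, let $X=x^\dagger$ with probability $1-\gamma$, and draw $X\sim\mu_+$ with probability $\gamma$.

For every score, $\Delta_1=0$ and $\Delta_0=\eta d/\Pr(Y=0)$, where
$$d=(1-\gamma)p(x^\dagger)+\gamma\,\mathbb E_{\mu_+}p-p(x^\star).$$

**Step 1: A floor on one denial probability.** Let $s\in V^+$ have $F(s)\le\log2$. Label 1 has probability $(1-1/Q)^2/2\ge1/4$ and conditional feature law $\mu_+$. Jensen's inequality gives $-\frac14\log\mathbb E_{\mu_+}p\le\log2$, so $\mathbb E_{\mu_+}p\ge1/16$. The penalty gives $|d|\le1/(\eta\sqrt\lambda)\le\gamma/32$. Therefore
$$p(x^\star)\ge\gamma/32.\tag{11}$$

**Step 2: Part (a).** Let $u\in V$ have $F(u)\le\log2$. Since $\sigma(t)\le e^t$, equations (10) and (11) give $\bar m\le\log(32Q^2)/Q$. By (7),
$$F(u)\ge(1-\eta)\,\mathbb E_\mu\ell(m)\ge\Big(1-\frac1Q\Big)\Big(\log2-\frac{\log(32Q^2)}{2Q}\Big).$$
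The right side tends to $\log2$.

**Step 3: Part (b).** Let $M=\log Q$. Define $u\in V$ by $m=M$ on $\mathcal B$, $u(x^\star)=-QM$ and $u(x^\dagger)=-2QM$. Put
$$s=u+QM\,\mathbf1\{z\le q\}.$$
At $q=0$, we have $d\ge\gamma/2-Q^{-Q}>0$. At $q=4\gamma$, we have $p(x^\star)\ge2\gamma$, so $d\le Q^{-Q}-\gamma<0$. Choose an intermediate $q$ with $d=0$.

Under $u$, the true margin is at least $M$, except on mass at most $\eta\gamma$ where it is $-M$. Since $\ell$ is 1-Lipschitz,
$$L(s)\le e^{-M}+\eta\gamma M+qQM=O\big((\log Q)/Q\big).$$

**Step 4: Part (c).** Suppose that $F(u+f)\le1/2$, and let $m$ be the margins of $u$. Jensen's inequality in $Z$ gives $\mathbb E_\mu\ell(m)\le1/(2(1-\eta))\le0.6$. By (7),
$$\bar m\ge2(\log2-0.6)\ge\tfrac16,\qquad \mathbb E_\mu|u|=\bar m+2\mathbb E_\mu m_-\le\bar m+1.2\le9\bar m.$$
Set $t=Q\bar m/2\ge Q/12$, so that $u(x^\star)=-2t$. By (11),
$$\frac1{32Q^2}\le p(x^\star)\le\Pr(f(Z)\ge t)+e^{-Q/12}.$$
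Thus $\Pr(f(Z)\ge t)>0$ for large $Q$. Markov's inequality gives $\mu(|u|\ge t)\le18/Q$. Whenever $f(z)\ge t$, we conclude that $\Pr(f(z)>|u(X)|)\ge1-19/Q$. $\square$

### A.3 PROOF OF PROPOSITION 3

*Proof.* For (a) with $\lambda=0$, replace $s$ by $\bar s=\mathbb E_Zs\in V$ and use strict convexity of $\ell$. If $V=\mathbb R^{\mathcal X}$, replace $s$ by $\sigma^{-1}(p)$. This preserves both gaps and lowers the loss, by strict convexity of $-\log$.

For the other parts, let $\nu\in\mathbb R^2$ and write
$$L_\nu(s)=L(s)+\nu_0\Delta_0(s)+\nu_1\Delta_1(s)=\mathbb E\,\varphi_{AY}(s),$$
where $\varphi_{ay}(t)=\ell((2y-1)t)+c_{ay}\sigma(t)$ and $c_{ay}=(2a-1)\nu_y/\pi_{ay}$. Direct differentiation gives
$$\varphi_{ay}''(t)=\sigma'(t)\big[1+c_{ay}(1-2\sigma(t))\big].$$
If $|\nu_y|\le\kappa_y$ for both $y$, then $|c_{ay}|\le1$ and every $\varphi_{ay}$ is strictly convex.

For (b), take $\nu=2\lambda\Delta(u^*)$, which satisfies these bounds. Completing the square gives
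$$F(s)-F(u^*)=L_\nu(s)-L_\nu(u^*)+\lambda\|\Delta(s)-\Delta(u^*)\|_2^2.$$
The last term has zero derivative at $u^*$, so $u^*$ is stationary for $L_\nu$ on $V$. By convexity and independence of $Z$,
$$L_\nu(s)-L_\nu(u^*)\ge\mathbb E\big[\varphi'_{AY}(u^*)(s-u^*)\big]=\mathbb E\big[\varphi'_{AY}(u^*)(\bar s-u^*)\big]=0.$$
The inequality is strict unless $s=u^*$ almost surely.

For (c), we have $F^c=\max_{|\nu_y|\le\kappa_y}\{L_\nu-\|\nu\|_2^2/(4\lambda)\}$, a maximum of convex functions. Choose $\nu$ attaining the maximum at $\bar s$. If $s$ uses the placebo, Jensen's inequality gives $L_\nu(s)>L_\nu(\bar s)$, and hence $F^c(s)>F^c(\bar s)$. $\square$

### A.4 PROOF OF PROPOSITION 4

*Proof.* We make the penalty fix the mean prediction at one profile, at a value where its effective cost is concave. The other profiles are arranged to be comparatively insensitive to a coin.

**Step 1: Constants.** Choose $0<\theta<(\rho_0-1)/(2\rho_0)$ and put
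$$\beta=\frac1{(1-\theta)(1+\rho_0\theta)},\qquad\psi(m)=m+\beta\ell(m),$$
$$\Psi(v)=\psi(\sigma^{-1}(v))=(1-\beta)\log v-\log(1-v).$$
The choice of $\theta$ gives $(1-2\theta)(1+\rho_0\theta)>1-\theta$. Equivalently, $1-\beta>\theta^2/(1-\theta)^2$. Hence $\beta<1$, the function $\Psi$ is strictly increasing, and $\Psi''(\theta)<0$.

Fix a small $\tau>0$ for which
$$c=\Psi(\theta)-\tfrac12\big[\Psi(\theta-\tau)+\Psi(\theta+\tau)\big]>0.$$
Write $\sigma^{-1}(\theta)=a_0$ and $\sigma^{-1}(\theta\pm\tau)=a_1\pm b$. Apply Lemma 1 with $W=K-1$ so large that
$$Wc>2(\cosh b-1).\tag{12}$$
These quantities remain fixed as a parameter $T$ tends to infinity.

**Step 2: The population.** Choose $x^0,x^+,x^-\in\mathcal S$ at which $\zeta$ equals $W,1,-1$. Let $\mathcal R$ be the remaining profiles, and let $\mathcal U\subset\mathcal R$ consist of $W$ profiles with $\zeta=1$. Give each profile its label $y(x)$ and the unnormalized mass
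$$\beta W\text{ at }x^0,\qquad T\text{ at }x^+,\qquad T^3\text{ at }x^-,\qquad w(x)\text{ at }x\in\mathcal R.$$
Assign all mass at $x^0$ to group 1. Assign to group 0 mass $\theta\beta W$ at $x^+$ and mass $(1-\theta)\beta$ at each profile of $\mathcal U$. Split the remaining mass at every profile equally between the groups.

The total mass is $n\sim T^3$. The two label-1 cells have the same mass $n_1\sim T/2$. For every score, $\Delta_0=0$ and $\Delta_1=\beta Wd/n_1$, where
$$d=p(x^0)-\theta p(x^+)-\frac{1-\theta}W\sum_{x\in\mathcal U}p(x).$$
Thus $nF=nL+\Lambda d^2$, with $\Lambda=n\lambda(\beta W/n_1)^2\sim4\lambda\beta^2W^2T$.

For $s\in V^+$, the margins $m=\operatorname{sign}(\zeta)s$ satisfy (9) at each $z$. Add this zero sum to the loss. With $\chi_t(m)=t\ell(m)+m-\log t-1$, the quantity $J=nF-4\log T-2$ becomes
$$J=\mathbb E_Z\Big[W\psi(m(x^0))+\chi_T(m(x^+))+\chi_{T^3}(m(x^-))+\sum_{\mathcal R}w\,\ell(-m)\Big]+\Lambda d^2.\tag{13}$$
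As $t\to\infty$, the convex functions $v\mapsto\chi_t(\log t+v)$ converge to $e^{-v}+v-1$ locally uniformly, together with their derivatives. The limit has a unique minimum, of value zero, at $v=0$. By convexity, $\min\chi_t\to0$. For the same reason, $\chi_t(m_t)\to0$ implies $m_t-\log t\to0$, and hence $\chi_t'(m_t)\to0$.

**Step 3: Two test scores.** Let $f=\pm b'$ with equal probabilities, where $b'\in\{0,b\}$. Give $u$ the margins $a$, $\log T$ and $3\log T$ at $x^0$, $x^+$ and $x^-$. Give it the common margin on $\mathcal R$ required by (9). This margin tends to $-\infty$, uniformly for bounded $a$. Hence
$$d\longrightarrow\tfrac12\big[\sigma(a+b')+\sigma(a-b')\big]-\theta.$$
The limit is strictly increasing in $a$. It vanishes at $a_0$ if $b'=0$, and at $a_1$ if $b'=b$. By the intermediate value theorem, for large $T$ we can choose $a$ converging to that root with $d=0$ exactly. Then (13) gives
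$$J\to W\Psi(\theta)\quad(b'=0),\qquad J\to W\Psi(\theta)-Wc+2(\cosh b-1)\quad(b'=b).\tag{14}$$
By (12), the second limit is strictly smaller.

**Step 4: The placebo-free optimum.** By (9), if $\|u\|\to\infty$ in $V$, the smallest margin tends to $-\infty$. Thus $L$ has bounded sublevel sets on $V$, and $F$ has a minimizer there. Choose any minimizer $u_T$.

The first test score gives $nF(u_T)=O(\log T)$. Both $\Lambda d^2$ and $T\ell(m(x^+))$ are at most $nF(u_T)$. Therefore $d\to0$ and $p(x^+)\to1$, and it follows that $\liminf p(x^0)\ge\theta$.

The first term of (13) consequently has lower limit at least $W\Psi(\theta)$, and each other term has lower limit at least zero. By (14), their sum has upper limit at most $W\Psi(\theta)$. Hence
$$J(u_T)\to W\Psi(\theta),\qquad p(x^0)\to\theta,\qquad\chi_{T^3}(m(x^-))\to0.$$
For large $T$, the second test score therefore has a strictly smaller objective than $u_T$.

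**Step 5: The pressure.** Increasing $m(x^0)$ at rate one and decreasing $m(x^-)$ at rate $W$ preserves (9). Stationarity of $u_T$ in this direction gives
$$W\psi'(m(x^0))-W\chi'_{T^3}(m(x^-))+2\Lambda d\,\sigma'(m(x^0))=0.$$
The middle term tends to zero. Since $\kappa_1=n_1/n$,
$$\rho(u_T)=\frac{2\Lambda|d|}{\beta W}\longrightarrow\frac{\psi'(a_0)}{\beta\theta(1-\theta)}=\frac{1-\beta(1-\theta)}{\beta\theta(1-\theta)}=\rho_0.$$
The minimizers $u_T$ were arbitrary, so the convergence is uniform over them. A sufficiently large $T$ gives the required population. $\square$

### A.5 PROOF OF PROPOSITION 5

*Proof.* Fix $u\in V$ and define the continuous curve $\Gamma(t)=(L(u+t),\Delta_0(u+t),\Delta_1(u+t))$. By independence, the loss and gaps of $u+f$ equal $\mathbb E\,\Gamma(f(Z))$. Any integrable law for $f(Z)$ can be realized through its quantile function, with its mean absorbed into $u$.

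(a) The mean of an integrable random vector lies in the convex hull of any set carrying it. The Fenchel–Bunt theorem states that each point in the convex hull of a connected subset of $\mathbb R^k$ is a convex combination of at most $k$ of its points (Hiriart-Urruty & Lemaréchal, 2001). Apply it to $\Gamma(\mathbb R)\subset\mathbb R^3$. This parallels the support bound for constrained mixtures in Cotter et al. (2019a).

(b) Let $P$ be the law of $f(Z)$ at a minimizer. Put $\nu=2\lambda\Delta(u+f)$ and $g(t)=L_\nu(u+t)$. Replace $P$ by $(1-\epsilon)P+\epsilon\delta_t$ and differentiate the objective at $\epsilon=0$. Optimality gives $g(t)\ge\int g\,dP$ for every $t$, so $P$ is carried by the minimizers of $g$.

The function $g$ is real analytic. It tends to infinity in both directions because both labels occur. It therefore has finitely many minimizers. A continuous version of $f$ would be constant, which is impossible when $F^+<F^0$.

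(c) Take a minimizing sequence $u_k+f_k$. Jensen's inequality gives $L(u_k)\le L(u_k+f_k)$, so $u_k$ is bounded. Since $\ell$ is 1-Lipschitz, $L(f_k)$ is bounded. By (7), $L(f_k)\ge\min_y\Pr(Y=y)\,\mathbb E|f_k|$, so the laws of $f_k(Z)$ have bounded first absolute moments. Along a subsequence, $u_k$ converges and these laws converge weakly to an integrable law. The gaps converge and the loss is lower semicontinuous, so the limit gives a minimizer.

The hypothesis was checked for Proposition 4 in Step 4 above. In $P_\gamma$, both labels occur at each profile in tracts $\pm1$. A bound on $L$ therefore bounds those scores and the common flag effect. In tract 0, it bounds $u(1,0)$ from below and $u(-1,0)$ from above, and hence bounds both.

(d) For $u+f\in V^+$, we have $L(u)\le F(u+f)$. Let $e_{ay}$ be the mean probability that $u$ assigns to the wrong label in cell $(a,y)$. Then $|\Delta_y(u)|=|e_{1y}-e_{0y}|$, and (7) gives
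$$|\Delta_0(u)|+|\Delta_1(u)|\le\sum_{a,y}e_{ay}\le L(u)/\pi_{\min}.$$
Thus $F^0\le F(u)\le F(u+f)+\lambda\big(F(u+f)/\pi_{\min}\big)^2$. Taking the infimum over $V^+$ proves (6). $\square$
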